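# The Exponential Cost of Trajectory Averaging in Data-Driven Control of Damped, Underactuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven System Level Synthesis (SLS) suppresses process noise by averaging $N$ experiments of length $T$. We prove that this step is exponentially wasteful for systems with $n$ states, $m\ll n$ inputs, a constant fraction of damped modes, Gaussian noise, and bounded input power. First, if the control horizon $L\le T/2$ is long relative to the damping, the robust SLS program is infeasible with high probability unless $N$ is exponential in $n/m$. Second, changing the synthesis method does not help. Around every such system whose control problem is well conditioned, any linear controller computed from the average has worst-case excess cost $\Omega(Lm\min\{1,n/T\})$ until $N$ is exponential in $n/m$. The same number of unaveraged experiments gives $O(Lmn/N)$. Finally, when $NT$ is subexponential, we determine the local minimax rates for learning from any $D\le N$ linear measurements of the data, chosen either in advance or adaptively.

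---

Methods based on Willems' fundamental lemma [1] replace a model of a linear system by a library of its trajectories. Noise in the library enters the controller, so the data are often cleaned first. The simplest way is to repeat an experiment $N$ times and average. The average is again a trajectory, its noise variance is $N$ times smaller, and the synthesis problem does not grow with $N$. This device is used in predictive control [2], linear quadratic control [3], and model-reference control [4].

Learning from unprocessed data is well understood. Robust synthesis has finite-sample guarantees [5], certainty equivalence has excess cost quadratic in the model error [6], and matching local minimax bounds are known [7, 8]. Lower bounds on the average risk appear in [9], and some direct semidefinite programs are known to be inconsistent [10]. Exponential lower bounds are known for identification with degenerate noise [11] or ill-conditioned observability or controllability matrices [12], and for control of specially constructed systems that are hard to regulate [8, 13]. Fully observed, well-conditioned problems with isotropic noise need only polynomially many samples.

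Our starting point is the work of Xue and Matni [14], which combines SLS [15] with averaging. Their Corollary 1 bounds the relative sub-optimality by a system-dependent multiple of $\|\mathcal G^\star\|\sqrt{\sigma^2nT\log(2nT/\delta)/N}$, with probability $1-\delta$ and for large enough $N$. Here $\mathcal G^\star$ represents the optimal controller in a noise-free library, and its size is left to future work. This raises the question of how large $N$ must be, and whether a better analysis, program, or averaging scheme could reduce it.

**Contributions:** We show that $\|\mathcal G^\star\|$ is exponentially large for every system with many more damped modes than inputs. For long enough horizons, the program of [14] is then infeasible with high probability unless $N$ is exponential (Theorem 1).

Our main result applies to all methods that return a causal linear controller (Theorem 3 and Corollary 1). Take any well-conditioned problem with a constant fraction of damped modes and with $n/m$ above a constant. The remaining modes may be unstable. Let $\nu$ be the ratio of input power to noise variance, and suppose $\nu NT\le e^{cn/m}$. The local minimax excess cost is then as follows, where the upper bounds also assume $\nu T\ge m$ and $D\le N$.

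| The learner sees | Excess cost |
|---|---|
| all $N$ trajectories | $O(Lm\min\{1,n/N\})$ |
| their average | $\Omega(Lm\min\{1,n/T\})$ |
| $D$ linear measurements, fixed in advance | $\Theta(Lm\min\{1,n^2/D\})$ |
| $D$ linear measurements, chosen adaptively | $\Theta(Lm\min\{1,mn/D\})$ |

Thus an average of exponentially many trajectories is worth no more than $O(T)$ raw transitions. For well-conditioned stable systems whose least Gramian eigenvalue $\lambda>0$ is small, and for long enough experiments, we also show that the threshold is $N=1/(\nu\lambda)$ up to polynomial factors (Corollary 2).

Several ingredients are known. The decay of Gramian eigenvalues is classical [16, 17]. Hiding a parameter behind a weakly excited state is the idea of Tsiamis and Pappas [11], the closest earlier work, and our use of the van Trees inequality follows [8]. We add two things. The first is a passivity argument showing that every feedback perturbation from weakly excited directions changes the optimal controller (Lemma 4). This gives a lower bound around each system in the class. The second is a Fisher information bound for adaptive linear measurements that may mix all experiments and all times (Theorem 2).

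**Paper structure:** Section 1 defines the learning problem. Section 2 treats the program of [14]. Section 3 bounds the information in a linear summary of the data, and Section 4 converts this into bounds on sub-optimality and sample complexity. Section 5 gives examples, and Section 6 discusses what remains open.

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector or stacked signal, $|x|_P^2=x^\top Px$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The depth-$L$ Hankel matrix of $x(0),\dots,x(T-1)$ is $\mathcal H_L(x)$, and its first block row is $\mathcal H_1(x)=[x(0)\ \cdots\ x(T-L)]$. The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on the number $M$ in Assumption 1. The symbol $\asymp$ means equality up to such constants.

## 1 Problem Statement

A system $\theta=[A\ \ B]\in\mathbb R^{n\times(n+m)}$ evolves as
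$$x(t+1)=Ax(t)+Bu(t)+w(t).$$
Fix $L\ge2$, $Q\succeq0$ and $R\succ0$. As in [14], a causal linear controller $\mathcal K$ sets $u(t)=\sum_{s\le t}\mathcal K(t,s)x(s)$, and its cost $J$ is given by
$$J(\mathcal K;\theta)^2=\mathbb E\sum_{t=0}^{L-1}\big(|x(t)|_Q^2+|u(t)|_R^2\big),$$
where $w(-1):=x(0),w(0),w(1),\dots$ are i.i.d. $\mathcal N(0,I)$. The optimal cost is $J^\star(\theta)$, and the *excess cost* is $\mathcal E(\mathcal K;\theta)=J(\mathcal K;\theta)^2-J^\star(\theta)^2$.

The controller $K(\theta)$ given by $u(t)=K_tx(t)$ is optimal among all square-integrable inputs adapted to the noise, where $P_L=0$ and
$$\Omega_t=R+B^\top P_{t+1}B,\qquad K_t=-\Omega_t^{-1}B^\top P_{t+1}A,$$
$$P_t=Q+K_t^\top RK_t+(A+BK_t)^\top P_{t+1}(A+BK_t).\tag{1.1}$$
Completing the square gives the standard identities
$$|x|_Q^2+|u|_R^2+|Ax+Bu|^2_{P_{t+1}}=|x|^2_{P_t}+|u-K_tx|^2_{\Omega_t},\tag{1.2}$$
$$\mathcal E(\mathcal K;\theta)=\mathbb E\sum_t|u(t)-K_tx(t)|^2_{\Omega_t}.\tag{1.3}$$

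The data come from $N$ trials of $T\ge2$ steps. Each trial starts at $x(0)=0$ and has independent noise $w(t)\sim\mathcal N(0,\sigma^2I)$. On every system under consideration, the inputs must satisfy the power budget
$$\mathbb E\sum_{i=1}^N|u^{(i)}|^2\le\nu\sigma^2NT.$$
Bars denote averages over trials. A learner has an independent random seed. It returns a causal linear controller $\hat{\mathcal K}$ that is a measurable function of the seed and its observations. We consider three kinds.

- An **averaging learner** observes $\bar x$. Its average input $\bar u(t)$ is any function of the seed and $\bar x(0),\dots,\bar x(t)$. This includes replaying one input, as in [14], and applying a common linear feedback.
- An **adaptive linear learner** may advance any trial by one step with an input of its choice, or read one real linear functional of all states generated so far in all trials. It takes at most $D$ readings. Every choice is a function of the seed and the earlier readings.
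- An **oblivious linear learner** is a linear learner whose functionals depend only on the seed. Its inputs may still depend on earlier readings. This includes batch averages, Fourier coefficients, correlations with a preselected input, and random projections.

**Assumption 1.** The nominal system $\theta_0=[A_0\ \ B_0]$ is *well conditioned* with constant $M\ge2$, meaning that:

1. $\|A_0\|$, $\|B_0\|$, $\|Q\|$, $\|R\|$ and all $\|P_t(\theta_0)\|$ are at most $M$;
2. $R\succeq I/M$ and $B_0^\top QB_0\succeq I/M$;
3. some $Y$ with $0\preceq Y\preceq MI$ satisfies $A_0^\top YA_0\preceq Y-I+MQ$.

The last condition is quantitative detectability. It holds with $Y=0$ if $Q\succeq I/M$. For stable $A_0$ one can take $Y=\sum_k(A_0^k)^\top A_0^k$.

Since a learner could simply return $K(\theta_0)$, we evaluate it in the worst case over the neighborhood
$$\mathfrak F_r=\{[A_0+B_0F\ \ \ B_0]:\|F\|\le r\}.$$
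The learner may know $\theta_0$. All members of $\mathfrak F_r$ are feedback equivalent, so they are all controllable if $\theta_0$ is.

## 2 Limits of Robust Data-Driven System Level Synthesis

We first locate directions that no input can excite appreciably. Process noise does excite them, but averaging removes that excitation.

### 2.1 Damped Modes and Hidden Subspaces

**Definition 1.** The matrix $A$ has *$d$ damped modes* with rate $\rho\in(0,1)$ if some $W\in\mathbb R^{n\times d}$ with orthonormal columns satisfies $W^\top A=A_sW^\top$, where $\|A_s^k\|\le\tau\rho^k$ for all $k\ge0$. We put $\kappa=\tau/(1-\rho)$, so that $\rho\le1-1/\kappa$.

For example, $\tau=1$ and $d=n$ if $\|A\|\le\rho$. A symmetric matrix with $d$ eigenvalues in $[-\rho,\rho]$ also has $\tau=1$, whatever its other eigenvalues are.

**Definition 2.** A matrix $V\in\mathbb R^{n\times h}$ with $h\ge1$ orthonormal columns is *$(\kappa,\gamma)$-hidden* for $[A\ \ B]$ if
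$$\sum_{k\ge0}\|V^\top A^k\|\le\kappa,\qquad\sum_{k\ge0}\|V^\top A^kB\|\le\gamma.$$

Part (a) of the next lemma is the usual argument behind Gramian decay; compare [16, 17].

**Lemma 1.**

(a) *If $A$ has $d$ damped modes and $\ell\ge0$ is an integer with $m\ell<d$, there is a $(\kappa,\kappa\|B\|\rho^\ell)$-hidden $V$ with $h=d-m\ell$.*

(b) *Suppose $d=n$ and $\kappa,\|B\|\le M$. If the Gramian $\Gamma=\sum_kA^kBB^\top(A^k)^\top$ has least eigenvalue $\lambda\in(0,1/2]$, there is a $(\kappa,\gamma)$-hidden unit vector with $\gamma^2\le C\lambda\log(1/\lambda)$.*

(c) *If $V$ is $(\kappa,\gamma)$-hidden and $\gamma\|\Theta\|\le1/2$, every finite trajectory of $[A+B\Theta V^\top\ \ B]$ from $x(0)=0$ satisfies $|V^\top x|\le2\gamma|u|+2\kappa|w|$.*

*Proof.* (a) Choose $V'\in\mathbb R^{d\times h}$ with orthonormal columns orthogonal to the $m\ell$ columns of the matrices $A_s^kW^\top B$, $k<\ell$. Let $V=WV'$. Then $\|V^\top A^k\|\le\tau\rho^k$ for all $k$, and $V^\top A^kB=0$ for $k<\ell$.

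(b) For a unit eigenvector $v$ of $\lambda$, Cauchy–Schwarz gives $\sum_k|v^\top A^kB|\le\sqrt{\ell\lambda}+M^2e^{-\ell/M}$ for every $\ell$. Take $\ell=\lceil C\log(1/\lambda)\rceil$.

(c) The same state sequence is a trajectory of $[A\ \ B]$ with input $u+\Theta V^\top x$. Young's convolution inequality gives $|V^\top x|\le\gamma|u|+\frac12|V^\top x|+\kappa|w|$. ∎

### 2.2 Infeasibility of the Robust Program

The robust program of [14] takes a noise bound $\varepsilon\ge\|\mathcal H_L(\bar w)\|$ and optimizes over a scalar $\alpha\in[0,1)$ and a block matrix $\hat{\mathcal G}$. Its constraints are
$$\|\hat{\mathcal G}\|\le\frac{\alpha}{\sqrt L\,\varepsilon},\qquad\mathcal H_1(\bar x)\hat G(i,i)=I,\qquad\mathcal H_1(\bar x)\hat G(i,j)=0\quad(i\ne j).\tag{2.1}$$
The diagonal blocks of $\mathcal G^\star$ satisfy $\mathcal H_1(x)G=I$, where $x$ is the noise-free response to $\bar u$.

**Theorem 1.** *Let $A$ have $d\ge1$ damped modes, and put $\ell=\lfloor(d-1)/m\rfloor$. Suppose $T\ge2L$ and $|\bar u|^2\le\nu\sigma^2T$ almost surely. Whenever $\mathcal G^\star$ exists,*
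$$\|\mathcal G^\star\|\ge\frac{\rho^{-\ell}}{\kappa\|B\|\sigma\sqrt{\nu T}}.$$
*If $L\ge4\kappa^2$ and $N\le\rho^{-2\ell}/(4\nu\|B\|^2)$, then with probability at least $1-e^{-T/32}$ the constraints (2.1) are infeasible for every $\varepsilon\ge\|\mathcal H_L(\bar w)\|$.*

*Proof.* Let $v$ be a column of the matrix in Lemma 1(a), and let $\gamma=\kappa\|B\|\rho^\ell$. Then $|v^\top\mathcal H_1(x)|\le\gamma|\bar u|$. So $\mathcal H_1(x)G=I$ forces $1\le\gamma|\bar u|\|G\|$, which is the first claim.

The difference $\mathcal H_1(\bar x)-\mathcal H_1(x)$ is the sum over $k$ of $A^k\mathcal H_1(\bar w)$ shifted right by $k+1$ columns. Hence
$$|v^\top\mathcal H_1(\bar x)|\le\gamma|\bar u|+\kappa\varepsilon.$$
The first row of $\mathcal H_L(\bar w)$ has squared norm $(\sigma^2/N)\chi^2_q$, with $q=T-L+1\ge T/2$. Since $\mathbb P[\chi_q^2\le q/2]\le e^{-q/16}$ [18, Lemma 1], with the stated probability every admissible $\varepsilon$ has $\varepsilon^2\ge\sigma^2T/(4N)$. The bound on $N$ then gives $\gamma|\bar u|\le\kappa\varepsilon$. A feasible point would satisfy
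$$1=|v^\top\mathcal H_1(\bar x)\hat G(0,0)|\le2\kappa\alpha/\sqrt L<1,$$
a contradiction. ∎

The threshold on $N$ does not involve $T$, so longer experiments do not restore feasibility.

## 3 Information in Linear Summaries

We now turn to arbitrary learners. Fix $V\in\mathbb R^{n\times h}$ that is $(M,\gamma)$-hidden for $\theta_0$, and consider
$$\theta_\Theta=[A_0+B_0\Theta V^\top\ \ \ B_0],\qquad\Theta\in\mathbb R^{m\times h}.$$

### 3.1 Adaptive Gaussian Measurements

The parameter $\Theta$ affects both the mean and the covariance of the data. Limits of adaptive sensing for a mean are known [19], as are limits for covariance parameters when each sample is compressed separately [20, 21]. The next lemma handles adaptive measurements that mix samples.

**Lemma 2.** *Let $(\mathcal F_j)$ be a filtration. Let $e_1,\dots,e_D$ be orthonormal random vectors, with $e_j$ measurable with respect to $\mathcal F_{j-1}$. Let $z_j\sim\mathcal N(0,1)$ be $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. For a fixed symmetric matrix $\Xi$, put*
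$$q(\Xi)=\tfrac12\sum_{i,j}(e_i^\top\Xi e_j)(z_iz_j-\delta_{ij}).$$
*Then $\mathbb E\,q(\Xi)^2\le\mathbb E\sum_j|\Xi e_j|^2$. If every $e_j$ is $\mathcal F_0$-measurable, then $\mathbb E\,q(\Xi)^2=\frac12\mathbb E\sum_{i,j}(e_i^\top\Xi e_j)^2$.*

*Proof.* Let $\beta_j=e_j^\top\Xi\sum_{i<j}z_ie_i$. Then $q(\Xi)$ is the sum of the martingale differences $z_j\beta_j+\frac12(z_j^2-1)e_j^\top\Xi e_j$. Therefore
$$\mathbb E\,q(\Xi)^2=\mathbb E\sum_j\big[\beta_j^2+\tfrac12(e_j^\top\Xi e_j)^2\big],$$
which gives the second claim.

For the first, let $\Pi_j$ project onto the orthogonal complement of $e_1,\dots,e_j$, and put $v_j=\Pi_j\Xi\sum_{i\le j}z_ie_i$. Then $v_0=0$, $\beta_j=e_j^\top v_{j-1}$, and
$$v_j=v_{j-1}-\beta_je_j+z_j\Pi_j\Xi e_j.$$
It follows that
$$\mathbb E\big[|v_j|^2\mid\mathcal F_{j-1}\big]=|v_{j-1}|^2-\beta_j^2+|\Pi_j\Xi e_j|^2.$$
Summing gives $\mathbb E\sum_j\beta_j^2\le\mathbb E\sum_j|\Pi_j\Xi e_j|^2$. Finally, $|\Pi_j\Xi e_j|^2+(e_j^\top\Xi e_j)^2\le|\Xi e_j|^2$. ∎

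### 3.2 A Fisher Information Bound

Let $p_\Theta$ be the density of the learner's observations given its seed, and put $\mathcal I(\Theta)=\mathbb E_\Theta\|\nabla_\Theta\log p_\Theta\|_F^2$. Define the *effective sample size*
$$S=\begin{cases}T&\text{for averaging learners,}\\ D/h&\text{for oblivious linear learners,}\\ D/h+D/m&\text{for adaptive linear learners.}\end{cases}\tag{3.1}$$

We may assume that a linear learner reads exactly $D\le nNT$ linearly independent functionals. A dependent reading has a known value and can be skipped. The trials can then be completed with zero input, and further independent readings taken and ignored.

**Theorem 2.** *If $\|B_0\|\le M$ and $\gamma\|\Theta\|\le1/2$, then*
$$\mathcal I(\Theta)\le Cm\,(hS+\gamma^2\nu NT).$$

*Proof.* Stack all trials and times, and let $\mathcal B=I\otimes B_0$. Let $\mathcal T$ map $\mathcal Bu+w$ to the states at times $1,\dots,T$ under $\theta_\Theta$. Let $\mathcal V$ map it to the signals $V^\top x$ at times $0,\dots,T-1$. Both maps are causal within each trial. By Lemma 1(c),
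$$\|\mathcal V\|\le2M,\qquad\|\mathcal V\mathcal B\|\le2\gamma.\tag{3.2}$$

*Averaging learners.* The average is one trajectory with noise variance $\sigma^2/N$, and $\mathbb E|\bar u|^2\le\nu\sigma^2T$. Its score is the martingale sum $(N/\sigma^2)\sum_tB_0^\top\bar w(t)\,\bar x(t)^\top V$. Using the single-trial version of $\mathcal V$, which has $hT$ rows,
$$\mathcal I(\Theta)=\frac N{\sigma^2}\|B_0\|_F^2\,\mathbb E|\mathcal V(\mathcal B\bar u+\bar w)|^2\le8mM^2(\gamma^2\nu NT+M^2hT).$$

*Linear learners.* Write $w=\sigma\xi$. The $j$th reading is $y_j=a_j^\top\mathcal T(\mathcal Bu+\sigma\xi)$. Let $\mathcal F_j$ be generated by the seed and $y_1,\dots,y_j$. With $\mathbf a=[a_1\cdots a_D]$, Gram–Schmidt gives $\mathcal T^\top\mathbf a=\mathbf eU$, where $\mathbf e=[e_1\cdots e_D]$ has orthonormal columns and $U$ is upper triangular and invertible.

By causality, $e_j$ is supported on steps taken before the $j$th reading. Both $e_j$ and the inputs at those steps are $\mathcal F_{j-1}$-measurable. Hence reading $y_j$ is equivalent to learning $z_j=e_j^\top\xi$. By induction, given $\mathcal F_{j-1}$, the part of $\xi$ orthogonal to $e_1,\dots,e_{j-1}$ is standard Gaussian on that subspace. So the hypotheses of Lemma 2 hold.

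This also shows that each conditional law of $y_j$ is the same as in a non-adaptive experiment using the realized $\mathbf a$ and $u$. Thus $p_\Theta(y)$ is the Gaussian density with mean $\mu=\mathbf a^\top\mathcal T\mathcal Bu$ and covariance $\Sigma=\sigma^2\mathbf a^\top\mathcal T\mathcal T^\top\mathbf a$, evaluated at $y$. Here $\mathbf a$ and $u$ are functions of $y$ and the seed, and do not depend on $\Theta$.

Let $E$ range over the standard basis of $\mathbb R^{m\times h}$. The derivative of $\mathcal T$ in direction $E$ is $\mathcal TG_E$, where $G_E=(I\otimes B_0E)\mathcal V$. With $\Xi_E=G_E+G_E^\top$, we have
$$y-\mu=\sigma U^\top z,\quad\Sigma=\sigma^2U^\top U,\quad\partial_E\mu=U^\top\mathbf e^\top G_E\mathcal Bu,\quad\partial_E\Sigma=\sigma^2U^\top\mathbf e^\top\Xi_E\mathbf eU.$$
The formula for a Gaussian score therefore gives
$$\partial_E\log p_\Theta=\sigma^{-1}\sum_jz_j\,e_j^\top G_E\mathcal Bu+q(\Xi_E).\tag{3.3}$$
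For any vector $v$, summing over the basis gives
$$\sum_E|G_Ev|^2=\|B_0\|_F^2|\mathcal Vv|^2,\qquad\sum_E|G_E^\top v|^2\le h\|B_0\|^2\|\mathcal V\|^2|v|^2.\tag{3.4}$$

Since $G_E$ is causal, $e_j^\top G_E\mathcal Bu$ is $\mathcal F_{j-1}$-measurable. By Bessel's inequality, the first term of (3.3) has second moment at most $\sigma^{-2}\mathbb E|G_E\mathcal Bu|^2$. By (3.2) and (3.4), these moments sum to at most $Cm\gamma^2\nu NT$.

For the second term we use Lemma 2. For an oblivious learner,
$$\sum_E\mathbb E\,q(\Xi_E)^2\le2\,\mathbb E\sum_{j,E}|G_Ee_j|^2\le CmD.$$
For an adaptive learner,
$$\sum_E\mathbb E\,q(\Xi_E)^2\le2\,\mathbb E\sum_{j,E}\big(|G_Ee_j|^2+|G_E^\top e_j|^2\big)\le C(m+h)D.$$
In both cases the bound is $CmhS$. ∎

## 4 Sub-optimality Analysis

Our main result is the following non-asymptotic lower bound.

**Theorem 3.** *There are $\gamma_0,r_0>0$, depending only on $M$, with the following property. Let $\theta_0$ satisfy Assumption 1, let $V\in\mathbb R^{n\times h}$ be $(M,\gamma)$-hidden for $\theta_0$ with $\gamma\le\gamma_0$, and let $0<r\le r_0$. Then every averaging or linear learner satisfies*
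$$\sup_{\theta\in\mathfrak F_r}\mathbb E_\theta\min\{\mathcal E(\hat{\mathcal K};\theta),Lm\}\ \ge\ \frac{c\,Lmh}{S+\gamma^2\nu NT/h+(m+h)/r^2},$$
*where $S$ is given by (3.1).*

Theorem 2 says that $\Theta$ is hard to estimate. It remains to show that a good controller yields a good estimate of $\Theta$. We first record a perturbation lemma of a standard type (compare [6]), with constants independent of the horizon.

**Lemma 3.** *Under Assumption 1 there is $r_1>0$, depending only on $M$, such that the following hold for all $\theta,\theta'$ in the ball $\mathfrak B=\{\theta:\|\theta-\theta_0\|\le r_1\}$.*

(a) *$\|P_t(\theta)\|,\|K_t(\theta)\|\le C$. The transition matrices of $\theta$ under $K(\theta')$ satisfy $\|\Psi_{t,s}\|\le Ce^{-c(t-s)}$ for $s\le t<L$. In particular, $I\preceq\operatorname{Cov}x(t)\preceq CI$ in this closed loop.*

(b) *$\mathcal E(K(\theta');\theta)\le CLm\|\theta-\theta'\|^2$.*

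*Proof.* For $r_1\le1$ and $\theta\in\mathfrak B$, we have $|Ax+Bu-A_0x|\le r_1|x|+(M+1)|u|$. For small $r_1$, Assumption 1 and Young's inequality give
$$|Ax+Bu|_Y^2\le|x|_Y^2-\tfrac12|x|^2+C_1(|x|_Q^2+|u|_R^2).\tag{4.1}$$

Fix $\theta\in\mathfrak B$ and any gains $K_t$ whose cost-to-go matrices $P_t^K(\theta)$, defined by the recursion (1.1), have norm at most $2M$. Then $\|K_t\|^2\le2M^2$. Put $A^K_t=A+BK_t$ and $X_t=Y+C_1P_t^K(\theta)$. By (4.1),
$$(A^K_t)^\top X_{t+1}A^K_t\preceq X_t-I/2,$$
so $I/2\preceq X_t\preceq CI$ for $t<L$. If $\|\theta'-\theta\|\le c_1$, the same inequality holds with $I/4$ for $\tilde A^K_t=A'+B'K_t$. Hence the transition matrices of these gains on $\theta'$ decay as in (a).

The differences $\Delta_t=P_t^K(\theta')-P_t^K(\theta)$ satisfy $\Delta_L=0$ and
$$\|\Delta_t-(\tilde A^K_t)^\top\Delta_{t+1}\tilde A^K_t\|\le C\|\theta'-\theta\|.$$
Summing a geometric series gives $\|\Delta_t\|\le C_2\|\theta'-\theta\|$.

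Shrink $r_1$ so that $2r_1\le c_1$ and $C_2r_1\le M$. Applying the above to $K(\theta_0)$ at $\theta_0$, and using optimality, gives $\|P_t(\theta)\|\le2M$ on $\mathfrak B$. We can therefore apply it to $K(\theta)$ at every $\theta\in\mathfrak B$. This proves (a), and also that $P_t(\theta')\preceq P_t(\theta)+C_2\|\theta-\theta'\|I$.

By symmetry, $P_t$ is $C$-Lipschitz on $\mathfrak B$. So is $K_t$, because $\Omega_t\succeq I/M$. Since $K_t$ has $m$ rows, (1.3) gives (b). ∎

Set $r_0=\min\{r_1/M,1/(2M^3)\}$, so that $\mathfrak F_{r_0}\subset\mathfrak B$. A change in $\Theta$ affects the optimal gains both directly and through the Riccati recursion. The next lemma shows that these effects cannot cancel.

**Lemma 4.** *Let Assumption 1 hold. There is $\gamma_0\in(0,1/2]$, depending only on $M$, such that if $\gamma\le\gamma_0$ and $\|\Theta\|,\|\Theta'\|\le r_0$, every causal linear $\mathcal K$ satisfies*
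$$\mathcal E(\mathcal K;\theta_\Theta)+\mathcal E(\mathcal K;\theta_{\Theta'})\ge cL\|\Theta-\Theta'\|_F^2.$$

*Proof.* Let $A,B,P_t,K_t,\Omega_t$ belong to $\theta_\Theta$, let $K_t'$ belong to $\theta_{\Theta'}$, and put $\Lambda=\Theta'-\Theta$. Under $\mathcal K$, the vector $u(t)-K_tx(t)$ equals $(\mathcal K(t,t)-K_t)w(t-1)$ plus a function of earlier noise. Applying (1.3) to both systems gives
$$\mathcal E(\mathcal K;\theta_\Theta)+\mathcal E(\mathcal K;\theta_{\Theta'})\ge\frac1{2M}\sum_t\|K_t'-K_t\|_F^2.\tag{4.2}$$

*A variational identity.* Let $(x,u)$ now be the optimal trajectory of $\theta_{\Theta'}$, and put $f(t)=(K_t'-K_t)x(t)$. Define $s(t)=\Lambda V^\top x(t)$ for $t\le L-2$, and $s(L-1)=0$. For $t\le L-2$,
$$x(t+1)=Ax(t)+Bu(t)+Bs(t)+w(t).$$
Define an adapted pair $(\eta,v)$ by
$$\eta(0)=0,\qquad v(t)=K_t\eta(t)+s(t),\qquad\eta(t+1)=A\eta(t)+Bv(t).$$
Then $(\eta,v-\Lambda V^\top\eta)$ is a noise-free trajectory of $\theta_{\Theta'}$. By optimality, the derivative of the cost at $(x,u)$ in this direction vanishes:
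$$\mathbb E\sum_t(x^\top Q\eta+u^\top Rv)=\mathbb E\sum_tu^\top R\Lambda V^\top\eta.$$

Apply the bilinear form of (1.2) to the pairs $(x(t),u(t))$ and $(\eta(t),v(t))$, and sum over $t$. The terms $x(t)^\top P_t\eta(t)$ telescope, and $w(t)$ is independent of $\eta(t+1)$. Combining the result with the last display gives
$$-\mathbb E\sum_tf^\top\Omega_ts=\mathbb E\sum_{t\le L-2}(Bs(t))^\top P_{t+1}\eta(t+1)-\mathbb E\sum_tu^\top R\Lambda V^\top\eta.\tag{4.3}$$

*The first term on the right is positive.* We have $\eta(t+1)-Bs(t)=(A+BK_t)\eta(t)$. So (1.1) gives $|\eta(t+1)-Bs(t)|^2_{P_{t+1}}\le|\eta(t)|^2_{P_t}$. Expanding the square,
$$2(Bs(t))^\top P_{t+1}\eta(t+1)\ge|Bs(t)|^2_{P_{t+1}}+|\eta(t+1)|^2_{P_{t+1}}-|\eta(t)|^2_{P_t}.$$
For $t\le L-2$ we have $B^\top P_{t+1}B\succeq B^\top QB\succeq I/M$. After summing, the first term is at least $\mathbb E|s|^2/(2M)$.

*The second term is small.* Lemma 3(a) gives $|v|\le C|s|$, so Lemma 1(c) gives $|V^\top\eta|\le C\gamma|s|$. Lemma 3(a) also gives
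$$\mathbb E|\Lambda^\top Ru|^2\le CL\|\Lambda\|_F^2,\qquad\mathbb E|s|^2\ge(L-1)\|\Lambda\|_F^2.$$
By Cauchy–Schwarz, the second term is at most $C\gamma\,\mathbb E|s|^2$ in absolute value. Choose $\gamma_0$ so that $C\gamma_0\le1/(4M)$.

Since $\|\Omega_t\|\le C$, Cauchy–Schwarz on the left of (4.3) now gives $\mathbb E|f|^2\ge c\,\mathbb E|s|^2\ge cL\|\Lambda\|_F^2$. On the other hand, $\mathbb E|f|^2\le C\sum_t\|K_t'-K_t\|_F^2$. The claim follows from (4.2). ∎

*Proof of Theorem 3.* Let $\hat\Theta$ be a measurable minimizer of the continuous function $\Theta'\mapsto\mathcal E(\hat{\mathcal K};\theta_{\Theta'})$ over $\|\Theta'\|\le r$. For $\|\Theta\|\le r$, Lemma 4 and the bound $\|\hat\Theta-\Theta\|_F^2\le4mr^2$ give
$$\min\{\mathcal E(\hat{\mathcal K};\theta_\Theta),Lm\}\ge cL\|\hat\Theta-\Theta\|_F^2.\tag{4.4}$$

We construct a prior on this ball. Let $\varphi$ be the density of an $m\times h$ matrix with i.i.d. $\mathcal N(0,b^2)$ entries, where $b=r/(4\sqrt m+4\sqrt h)$. Such a matrix has expected spectral norm at most $b(\sqrt m+\sqrt h)=r/4$ [22, Theorem 7.3.1]. Put
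$$\chi(\Theta)=\min\{1,(2-2\|\Theta\|/r)_+\},\qquad\pi=\frac{\chi^2\varphi}{\int\chi^2\varphi}.$$
Markov's inequality gives $\int\chi^2\varphi\ge1/2$, and $\|\nabla\chi\|_F\le2/r$ almost everywhere. Therefore
$$\mathcal I_\pi:=4\int\|\nabla\sqrt\pi\|_F^2\le\frac{4mh}{b^2}+\frac{64}{r^2}\le\frac{160\,mh(m+h)}{r^2}.$$

We finish with the van Trees argument [23]. Draw $\Theta$ from $\pi$. The prior is Lipschitz with compact support, and $p_\Theta$ is smooth in $\Theta$. Integration by parts in $\Theta$ gives
$$\mathbb E\big\langle\hat\Theta-\Theta,\nabla_\Theta\log(\pi p_\Theta)\big\rangle=mh.$$
By Cauchy–Schwarz,
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge\frac{(mh)^2}{2\mathcal I_\pi+2\sup_{\|\Theta\|\le r}\mathcal I(\Theta)}.$$
Substituting Theorem 2 and using (4.4) completes the proof. ∎

### 4.1 Sample Complexity

For a class of learners, let $\mathcal R$ be the infimum over the class of $\sup_{\theta\in\mathfrak F_{r_0}}\mathbb E_\theta\,\mathcal E(\hat{\mathcal K};\theta)$. The subscripts avg, obl and ad refer to the three classes of Section 1. The subscript raw refers to learners that see all the data.

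**Corollary 1.** *Let $\theta_0$ satisfy Assumption 1. Suppose $A_0$ has $d\ge n/M$ damped modes with $\kappa\le M$, and $n\ge C_0m$ for a large enough $C_0$. Put $\ell=\lfloor d/(2m)\rfloor$, so that $\rho^{-2\ell}\ge e^{cn/m}$.*

(a) *If $\nu N\le\rho^{-2\ell}$, then $\mathcal R_{\rm avg}\ge cLm\min\{1,n/T\}$.*

(b) *If $\nu NT\le\rho^{-2\ell}$, $\nu T\ge m$ and $1\le D\le N$, then*
$$\mathcal R_{\rm obl}\asymp Lm\min\{1,n^2/D\},\qquad\mathcal R_{\rm ad}\asymp Lm\min\{1,mn/D\}.$$
*The lower bounds need only the first of these three conditions.*

(c) *If $\nu T\ge m$, then $\mathcal R_{\rm raw}\le CLm\min\{1,n/N\}$.*

*Proof.* Lemma 1(a) gives $h\ge d/2\ge m$ and $\gamma\le M^2\rho^\ell\le\gamma_0$, once $C_0$ is large. All the lower bounds follow from Theorem 3 with $r=r_0$.

For the upper bounds we use $k$ of the trials. If the value of $k$ specified below is less than $n$, we return $K(\theta_0)$, whose excess cost is at most $CLm$ by Lemma 3(b). This suffices in each case.

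Otherwise we use the following consequence of [22, Theorem 4.6.1]. For $k\ge n$ independent standard Gaussian vectors $g_i$ of dimension at most $3n$,
$$\mathbb E\Big\|k^{-1}\sum_ig_ig_i^\top-I\Big\|^2\le Cn/k.\tag{4.5}$$

The oblivious learner takes $k=\lfloor D/(2n)\rfloor$, and the raw learner takes $k=N$. In each of these trials, apply an independent $u(1)\sim\mathcal N(0,\sigma^2I)$ and no other input, and read $x(1)$ and $x(2)$. This respects the budget because $\nu T\ge m$. With $\zeta_i=(x^{(i)}(1),u^{(i)}(1))\sim\mathcal N(0,\sigma^2I)$, set
$$\hat\theta=\frac1{k\sigma^2}\sum_ix^{(i)}(2)\zeta_i^\top.$$

The adaptive learner takes $k=\lfloor D/m\rfloor-n$ and applies no input. It first reads the $mk$ numbers
$$y_i=B_0^\dagger\big(x^{(i)}(2)-A_0x^{(i)}(1)\big)=Fx^{(i)}(1)+B_0^\dagger w^{(i)}(1),$$
where $\|B_0^\dagger\|\le M$ by Assumption 1. The $mn$ entries of $\hat F=(k\sigma^2)^{-1}\sum_iy_ix^{(i)}(1)^\top$ are now linear functionals of the states with known coefficients. It reads them and sets $\hat\theta=[A_0+B_0\hat F\ \ \ B_0]$.

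In each case $\hat\theta-\theta$ is a sum of two blocks of a matrix of the form in (4.5), multiplied by matrices of norm at most $C$. So $\mathbb E\|\hat\theta-\theta\|^2\le Cn/k$. Replace $\hat\theta$ by a nearest point of $\mathfrak B$, which at most doubles the error, and return $K(\hat\theta)$. By Lemma 3(b), the expected excess cost is at most $CLmn/k$. ∎

For stable systems, we can locate the value of $N$ at which averaging starts to work.

**Corollary 2.** *Let $\theta_0$ satisfy Assumption 1, and let $A_0$ have $n$ damped modes with $\kappa\le M$. Suppose the least eigenvalue $\lambda$ of its Gramian lies in $(0,c_0]$, for a small enough $c_0$.*

(a) *If $N\le1/(\nu\lambda\log(1/\lambda))$, then $\mathcal R_{\rm avg}\ge cL\min\{1,m/T\}$.*

(b) *Let $\delta\in(0,1)$, $T\ge L+Cm\log(m/\lambda)$, and $N\ge CL^2mn/(\nu\lambda\delta)$. Some averaging learner that replays a fixed input has the following property. For each $\theta\in\mathfrak F_{r_0}$, with probability at least $1-\delta$, the constraints (2.1) with $\varepsilon=\|\mathcal H_L(\bar w)\|$ are feasible, and the learner's controller satisfies*
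$$\mathcal E(\hat{\mathcal K};\theta)\le\frac{CLm^2n}{\nu\lambda N\delta}.$$

*Proof.* Part (a) is Theorem 3 with $h=1$ and Lemma 1(b).

For (b), let $A=A_0+B_0F$ with $\|F\|\le1/(2M^3)$. Since $\|A_0^k\|\le M(1-1/M)^k$, expanding the power gives
$$\|A^k\|\le M\big(1-1/M+M\|B_0F\|\big)^k\le M\big(1-1/(2M)\big)^k.$$
On the unit circle, $H_0=(zI-A_0)^{-1}B_0$ and $H=(zI-A)^{-1}B_0$ satisfy $H_0=H(I-FH_0)$ and $\|FH_0\|\le1/2$. By Parseval's identity, the Gramian of $\theta$ is at least $(4/9)\lambda I$.

Put $q=\lfloor(T-L)/(m+1)\rfloor$ and $a^2=\nu\sigma^2T/m$. For $j=1,\dots,m$, apply an impulse of size $a$ to input $j$ at time $jq$. Let $Z$ have the noise-free columns $(x(t),u(t))$ for $q\le t<(m+1)q$.

Truncating each impulse response after $q-1$ steps changes $Z$ by at most $Came^{-cq}$ in norm. The truncated matrix $Z'$ satisfies
$$Z'Z'^\top=a^2\operatorname{diag}\Big(\sum_{k\le q-2}A^kB_0B_0^\top(A^k)^\top,\ I\Big).$$
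Since $q\ge C\log(m/\lambda)$, we obtain $\sigma_{\min}(Z)\ge a\sqrt\lambda/2$.

Let $\beta^2=mn/(\nu\lambda N\delta)$. By Markov's inequality, $|\bar w|\le\beta a\sqrt\lambda$ with probability at least $1-\delta$. The matrix $\bar Z$ formed from the averaged data satisfies $\|\bar Z-Z\|\le C|\bar w|$. The bound on $N$ makes $L\beta$ as small as needed, so $\sigma_{\min}(\bar Z)\ge a\sqrt\lambda/4$ on this event.

Least squares on these columns then has error at most $4\beta$. Projecting onto $\mathfrak B$ and using Lemma 3(b) gives the cost bound.

Finally, $\sigma_{\min}(\mathcal H_1(\bar x))\ge\sigma_{\min}(\bar Z)$ and $\varepsilon\le\sqrt L|\bar w|$. So $\hat{\mathcal G}=I_L\otimes\mathcal H_1(\bar x)^\dagger$ satisfies (2.1) with $\alpha=4L\beta<1$. ∎

## 5 Examples

The numerical example in [14] has $m=n=3$ and lies outside our regime. The following examples lie inside it.

**Contractive systems.** Let $\|A_0\|\le1/2$, let $B_0$ have orthonormal columns, and take $Q=B_0B_0^\top$ and $R=I$. Assumption 1 holds with $M=2$, and $\kappa=2$. Suppose $n=50$, $m=1$, $L\ge16$, $T\ge2L$, and $\nu=10$. For every such system, Theorem 1 shows that the robust program is infeasible with probability at least $1-e^{-T/32}$ whenever
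$$N\le4^{49}/40\approx7.9\times10^{27}.$$

**Relative sub-optimality.** In the same class, $Lm\le(J^\star)^2\le2Lm$ on $\mathfrak F_{r_0}$. The lower bound uses $\operatorname{Cov}x(t)\succeq I$, and the upper bound uses the zero controller. The criterion of [14] therefore satisfies
$$\frac{\min\{\mathcal E,Lm\}}{6Lm}\le\frac{J-J^\star}{J^\star}\le\frac{\mathcal E}{2Lm}.$$
Take $m=1$, $\nu\ge1$, $n$ large, $L\le n$, and $T=2(n+L)$, which allows persistency of excitation of order $n+L$. By Theorem 3, every averaging learner has worst-case expected relative sub-optimality above a universal constant for all $N\le4^{\lfloor n/2\rfloor}/\nu$. Without averaging, it is $O(n/N)$.

**Sharpness of the exponent.** Let $A_0$ be $\rho$ times the down-shift matrix, and let $B_0$ be the first basis vector. Then $\lambda=\rho^{2(n-1)}$. For fixed $\rho$ and large $n$, Corollary 2(b) shows that the factor $\rho^{-2(n-1)}$ in Theorem 1 is optimal up to polynomial factors.

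**Unstable systems.** Let $A_0=\operatorname{diag}(A_u,A_s)$ and $B_0=[I_m\ \ B_s^\top]^\top$, with $\|A_u\|\le2$, $\|A_s\|\le1/2$ and $\|B_s\|\le1$. Take $Q=I$ and $R=I$. The gain $[-A_u\ \ 0]$ has uniformly bounded cost-to-go, so Assumption 1 holds with a universal $M$. Corollary 1 thus applies, for instance, to the unstable plant of [14] once enough damped states are appended.

## 6 Conclusion & Discussion

For systems with many damped modes and few inputs, the sample complexity of data-driven SLS in [14] is exponential in $n/m$. On well-conditioned problems, no other way of computing a linear controller from the average can improve on the order of accuracy given by $T$ raw transitions until $N$ is exponential. The reason is that process noise is essentially the only signal exciting most damped directions. Averaging shrinks this signal and the regression error by the same factor. Other linear summaries meet the same obstruction, and choosing them adaptively saves a factor of order $n/m$ in the number of readings. Averaging *products* of states, as in the proof of Corollary 1(c), avoids the obstruction and still gives a summary whose size is independent of $N$.

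Our results assume Gaussian process noise, exact state measurements, and linear controllers, and the constants in Section 4 are not optimized. They say nothing about systems without a hidden subspace. The adaptive upper bound uses the known structure of $\mathfrak F_{r_0}$, and we do not know whether its rate is attainable on the whole ball $\mathfrak B$. The oblivious and raw upper bounds hold on that ball with the same proof.
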